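\documentclass[twocolumn,aps,prx,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Tight Sample Complexities for Detecting the Entanglement of Random Mixed States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cost of an entanglement detection experiment is the number of copies it consumes. Liu and Wei showed that $\Theta(d^{1/4})$ single-copy measurements separate a random pure bipartite state of dimension $d$ from a random product state. For mixed states with a $k$-dimensional environment they proved the lower bound $\Omega((dk)^{1/4})$. We show that the complexity of their task is $\Theta(d^{1/4}k^{1/2})$. We then require soundness against all separable states. The complexity becomes $\Theta(\sqrt d\,k)$ for $k\le\sqrt d/2$ and $\Theta(\sqrt d\,k^{4/3})$ for $C_0\sqrt d\le k\le c_0d$, where $c_0$ and $C_0$ are absolute constants. With separable or local measurements, the second value rises to $\Theta(\sqrt d\,k^{3/2})$. Thus the cost jumps by a power of $d$ when $k$ crosses the scale $\sqrt d$, and beyond that scale entangled measurements on a single copy give a polynomial advantage. All lower bounds allow adaptivity, all upper bounds are nonadaptive, and no logarithmic factor is lost.
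\end{abstract}

\maketitle

\textbf{Introduction.}
States prepared in a laboratory are mixed, and certifying their entanglement is harder than for pure states \cite{horodecki,guhne}. A standard benchmark is the state left on a $d$-dimensional bipartite system when a $k$-dimensional environment is traced out of a random pure state \cite{induced}. It is typically entangled for $k$ up to the order of $d^{3/2}$ \cite{asy}. Much is known about which entanglement criteria detect it and how many observables they need \cite{fundamental,lancien}.

Liu and Wei \cite{lw} pointed out that counting observables does not give the cost of an experiment, and formulated the notion of an entanglement detection protocol (EDP). Their main theorem concerns an equal mixture of random pure states and random pure product states, on which an adaptive single-copy EDP needs $\Theta(d^{1/4})$ copies. For mixed states they obtained a lower bound without a matching protocol. They also proposed studying other state distributions, and separable or local operations.

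The pure-state bound was later obtained independently and extended to further product-testing problems \cite{beckey}, and it was shown to hold for measurements with positive partial transpose (PPT) across the copies \cite{akresh}. Single-copy lower bounds are also known for purity and mixedness \cite{cchl,chll,gong,leewadhwa}. Closest to our method is the work of Liu \cite{moments}. He compares moment-matched ensembles through martingale estimates, and finds the cost of estimating $\Tr(\rho^t)$, and partial-transpose moments with one subsystem of fixed dimension, at constant accuracy. These results do not give the cost of an EDP when $k$ grows with $d$.

In this work we determine that cost. We first extend the theorem of Liu and Wei to mixed states. We then let the separable half of the distribution be arbitrary, as it must be if the output is to certify entanglement. We find the optimal sample complexity both for general and for local single-copy measurements.

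\textbf{EDPs and State Distributions.}
The subsystems $A$ and $B$ both have dimension $N=\sqrt d$. A single-copy EDP measures the copies of $\rho$ one at a time and finally outputs ``entangled'' or ``uncertain''. Each measurement is a finite-outcome POVM, which may depend on classical randomness and on earlier outcomes. We call the EDP \emph{separable} if all its POVM elements are separable across $A|B$. This includes local operations with classical communication on each copy.

Following Ref.~\cite{lw}, we say that an EDP \emph{succeeds} on a state distribution if it has two properties.
\begin{enumerate}
\item Completeness: it outputs ``entangled'' with probability at least $1/4$.
\item Soundness: given this output, $\rho$ is entangled with probability at least $5/6$.
\end{enumerate}

\begin{definition}
The induced distribution $\pi_{n,s}$ is the law of $GG^\dagger/\Tr(GG^\dagger)$, where $G$ is an $n\times s$ matrix of independent standard complex Gaussians. For a distribution $\mu$ on separable states, put
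\begin{equation}
\pi^\mu_{d,k}=\tfrac12\pi_{d,k}+\tfrac12\mu .
\end{equation}
We write $\pi^*_{d,k}$ when $\mu$ is the law of $\rho_A\otimes\rho_B$ with independent $\rho_A,\rho_B\sim\pi_{\sqrt d,\sqrt k}$.
\end{definition}

\begin{fact}[Liu and Wei \cite{lw}]
The number of copies needed by a single-copy EDP is $\Theta(d^{1/4})$ on $\pi^*_{d,1}$, and $\Omega((dk)^{1/4})$ on $\pi^*_{d,k}$ for $k=O(d^{3/2})$.
\end{fact}

An EDP for $\pi^*_{d,k}$ only has to exclude one family of product states. It may, for instance, call the maximally mixed state entangled. The next definition removes this freedom.

\begin{definition}
Let $T(d,k)$ be the supremum over $\mu$ of the least number of copies with which a single-copy EDP succeeds on $\pi^\mu_{d,k}$. Define $T_{\rm sep}(d,k)$ in the same way for separable EDPs.
\end{definition}

\textbf{Tight Sample Complexities.}
Below, $c_0$ is a small and $C_0$ a large absolute constant, $d$ is sufficiently large, and all implied constants are independent of $d$ and $k$. Our first result contains the main theorem of Ref.~\cite{lw} as the case $k=1$. It raises the mixed-state bound by the factor $k^{1/4}$ and attains the new bound.

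\begin{theorem}\label{thm:product}
For every perfect square $k\le c_0d^{3/2}$, the least number of copies with which an adaptive single-copy EDP succeeds on $\pi^*_{d,k}$ is $\Theta(d^{1/4}k^{1/2})$.
\end{theorem}

Our main result treats an arbitrary separable half.

\begin{theorem}\label{thm:main}
(a) For $1\le k\le\sqrt d/2$,
\begin{equation}
T(d,k)=\Theta(\sqrt d\,k),\quad T_{\rm sep}(d,k)=\Theta(\sqrt d\,k).
\end{equation}
(b) For $C_0\sqrt d\le k\le c_0d$,
\begin{equation}
\begin{aligned}
T(d,k)&=\Theta(\sqrt d\,k^{4/3}),\\
T_{\rm sep}(d,k)&=\Theta(\sqrt d\,k^{3/2}).
\end{aligned}
\end{equation}
Each upper bound is attained by a nonadaptive protocol that does not depend on $\mu$. It outputs ``entangled'' with probability at least $0.95$ on $\pi_{d,k}$ and at most $0.05$ on every separable state. For $T_{\rm sep}$ it uses only local projective measurements.
\end{theorem}

The lower bounds are proved in Appendices~\ref{app:product} and \ref{app:main}, and the upper bounds in Appendix~\ref{app:upper}. We outline the ideas here.

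The lower bounds of Theorems~\ref{thm:product} and \ref{thm:main}(a) follow from one statement: telling $\pi_{n,s}$ from $\id/n$ takes $\Omega(\sqrt n\,s)$ copies. It is a counterpart, for induced states of every rank, of the bounds in Refs.~\cite{cchl,chll}. Part (b) is beyond any comparison with $\id/d$, because $O(\sqrt d\,k)$ copies already reveal the purity. We compare $GG^\dagger$ instead with
\begin{equation}\label{eq:hard}
k\id+2\sum_{i=1}^{k/4}(g_ig_i^\dagger-\id)\otimes(h_ih_i^\dagger-\id),
\end{equation}
written here for $k$ divisible by four, where $g_i,h_i\in\mathbb C^N$ are standard Gaussian vectors. This matrix has exactly the mean and covariance of $GG^\dagger$. Yet it is separable with high probability once $k\ge C_0N$.

We pass from one ensemble to the other by Lindeberg's method of replacing one summand at a time \cite{lindeberg}. In each step we expand the likelihood ratio in iterated martingale integrals, and the orders one and two cancel. With $T$ copies and $\eta=T/(Nk^2)$, the remaining orders contribute $O(\eta^{3/2})$. There are $O(k)$ steps, which gives the exponent $4/3$. For separable measurements the third order is smaller by a factor $\sqrt N$. The fourth order $O(\eta^2)$ then dominates and gives the exponent $3/2$.

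The protocols rest on three known criteria. For small $k$ we use the purity criterion with randomized measurements \cite{elben19,anshu,leewadhwa}. For local measurements in part (b) we use the fourth moment of the correlation matrix \cite{devicente,imai}, with an estimator of the type introduced in Ref.~\cite{permutation}. For general measurements we use the third moment of the partial transpose \cite{elben20,zhou}. To estimate it at the optimal rate, we apply random local unitaries and measure in the basis
\begin{equation}\label{eq:swapbasis}
|ii\rangle,\qquad (|ij\rangle\pm|ji\rangle)/\sqrt2\quad(i<j).
\end{equation}
An outcome of the second kind is a signed edge on $N$ vertices, and the estimator counts signed triangles. The basis \eqref{eq:swapbasis} diagonalizes the SWAP witness of Ref.~\cite{lw}, so the protocol refines that witness by recording the edge as well as the sign.

Theorem~\ref{thm:main} has two consequences that cannot be seen with pure states.

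\begin{corollary}
Between $k=\lfloor\sqrt d/2\rfloor$ and $k=\lceil C_0\sqrt d\rceil$, $T(d,k)$ jumps from $\Theta(d)$ to $\Theta(d^{7/6})$, and $T_{\rm sep}(d,k)$ from $\Theta(d)$ to $\Theta(d^{5/4})$. Measurements entangled across $A|B$ save at most a constant factor in the range (a), and a factor $\Theta(k^{1/6})$ in the range (b).
\end{corollary}

\textbf{Discussion.}
Which criterion yields an optimal EDP depends on the rank and on the available measurements. Purity is optimal below the scale $\sqrt d$. Above it, the third partial-transpose moment is optimal for general measurements, and the fourth correlation moment for local ones. Adaptivity saves at most a constant factor in all these cases.

Two ranges are not settled here. For $\sqrt d/2<k<C_0\sqrt d$ we do not locate the jump, although the purity criterion suggests that it occurs at $k=(1+o(1))\sqrt d$. For $k>c_0d$ we do not determine $T(d,k)$ or $T_{\rm sep}(d,k)$.

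\begin{thebibliography}{99}
\bibitem{horodecki} R. Horodecki, P. Horodecki, M. Horodecki, and K. Horodecki, Rev. Mod. Phys. \textbf{81}, 865 (2009).
\bibitem{guhne} O. G\"uhne and G. T\'oth, Phys. Rep. \textbf{474}, 1 (2009).
\bibitem{induced} K. \.Zyczkowski and H.-J. Sommers, J. Phys. A \textbf{34}, 7111 (2001).
\bibitem{asy} G. Aubrun, S. J. Szarek, and D. Ye, Entanglement thresholds for random induced states, Commun. Pure Appl. Math. \textbf{67}, 129 (2014).
\bibitem{fundamental} P. Liu, Z. Liu, S. Chen, and X. Ma, Fundamental limitation on the detectability of entanglement, arXiv:2208.02518.
\bibitem{lancien} C. Lancien and K. McShane, Moment-based PPT criteria for random bipartite states, arXiv:2607.11369.
\bibitem{lw} Z. Liu and F. Wei, Separation between entanglement criteria and entanglement detection protocols, Phys. Rev. Research \textbf{7}, 033121 (2025), arXiv:2403.01664.
\bibitem{beckey} J. Beckey, L. Coffman, A. Shlosberg, L. Schatzki, and F. Leditzky, Product testing with single-copy measurements, arXiv:2510.07820.
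\bibitem{akresh} O. Akresh and J. Beckey, Tight bounds for purity and product testing from partial transposition, arXiv:2608.27217.
\bibitem{cchl} S. Chen, J. Cotler, H.-Y. Huang, and J. Li, Exponential separations between learning with and without quantum memory, arXiv:2111.05881.
\bibitem{chll} S. Chen, B. Huang, J. Li, and A. Liu, Tight bounds for quantum state certification with incoherent measurements, arXiv:2204.07155.
\bibitem{gong} W. Gong, J. Haferkamp, Q. Ye, and Z. Zhang, On the sample complexity of purity and inner product estimation, arXiv:2410.12712.
\bibitem{leewadhwa} J. Lee and C. Wadhwa, Optimal purity estimation with incoherent measurements, arXiv:2609.40248.
\bibitem{moments} Z. Liu, Optimal single-copy estimation of quantum state moments: the power of adaptivity, arXiv:2609.37781.
\bibitem{lindeberg} J. W. Lindeberg, Math. Z. \textbf{15}, 211 (1922).
\bibitem{elben19} A. Elben, B. Vermersch, C. F. Roos, and P. Zoller, Phys. Rev. A \textbf{99}, 052323 (2019).
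\bibitem{anshu} A. Anshu, Z. Landau, and Y. Liu, Distributed quantum inner product estimation, STOC 2022.
\bibitem{devicente} J. I. de Vicente, Quantum Inf. Comput. \textbf{7}, 624 (2007).
\bibitem{imai} S. Imai, N. Wyderka, A. Ketterer, and O. G\"uhne, Bound entanglement from randomized measurements, arXiv:2010.08372.
\bibitem{permutation} Z. Liu, Y. Tang, H. Dai, P. Liu, S. Chen, and X. Ma, Detecting entanglement in quantum many-body systems via permutation moments, arXiv:2203.08391.
\bibitem{elben20} A. Elben \emph{et al.}, Phys. Rev. Lett. \textbf{125}, 200501 (2020).
\bibitem{zhou} Y. Zhou, P. Zeng, and Z. Liu, Phys. Rev. Lett. \textbf{125}, 200502 (2020).
\bibitem{bremaud} P. Br\'emaud, \emph{Point Processes and Queues} (Springer, 1981).
\bibitem{janson} S. Janson, \emph{Gaussian Hilbert Spaces} (Cambridge University Press, 1997).
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018).
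\bibitem{weingarten} B. Collins and P. \'Sniady, Commun. Math. Phys. \textbf{264}, 773 (2006).
\end{thebibliography}

\appendix
\onecolumngrid

\section{Notations and Auxiliary Lemmas}\label{app:notation}

The letters $C$ and $c'$ denote positive absolute constants that may change from line to line. They do not depend on the small constant $c$ in the copy budgets below. Terms $o(1)$ vanish as the dimension grows, uniformly in the other parameters. For matrices, $\|\cdot\|_p$ is the Schatten norm. Total variation distance is denoted by $\operatorname{TV}$.

For a fixed protocol, let $q(\pi)$ be the probability of the output ``entangled'' when $\rho\sim\pi$. If the protocol succeeds on $\pi^\mu_{d,k}$, then $q(\pi_{d,k})+q(\mu)\ge\frac12$ and $q(\pi_{d,k})\ge\frac56[q(\pi_{d,k})+q(\mu)]$. Hence
\begin{equation}\label{eq:bias}
q(\pi_{d,k})-q(\mu)\ge1/3 .
\end{equation}
To bound this difference we may fix the classical randomness and refine every POVM into rank-one elements \cite{cchl}. A protocol on $\mathbb C^n$ is then a finite tree of depth $T$. The edges $e$ leaving a node carry weights $w_e>0$ and unit vectors $\phi_e$ with
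\begin{equation}\label{eq:povm}
\sum_ew_e|\phi_e\rangle\langle\phi_e|=\id,\qquad\sum_ew_e=n .
\end{equation}
For a separable protocol all $\phi_e$ can be taken to be product vectors. We write $X_e=\langle\phi_e|X|\phi_e\rangle$.

We use Poissonization to work with unnormalized matrices. Given rates $r_e\ge0$, let $P_r$ be the law on $[0,\tau]$ of the Markov chain $v_t$ that starts at the root and crosses each outgoing edge $e$ at rate $r_e$. Leaves are absorbing, and $e\in v_t$ means that $e$ leaves $v_t$. For $W\ge0$, let $P_W$ be the law with $r_e=w_eW_e$. Its holding times are exponential with rate $\Tr W$, and its jumps follow the protocol run on $W/\Tr W$. If $\tau\Tr W\ge2T$, Chebyshev's inequality for a Poisson variable gives
\begin{equation}\label{eq:clock}
\big|P_W(v_\tau\text{ is a leaf labelled ``entangled''})-q(W/\Tr W)\big|\le2/T .
\end{equation}
Running two chains together until they first split gives
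\begin{equation}\label{eq:coupling}
\operatorname{TV}(P_r,P_{r'})\le\E_r\int_0^\tau\sum_{e\in v_t}|r_e-r'_e|\,dt .
\end{equation}

Let $X$ be a random Hermitian $n\times n$ matrix whose entries are polynomials in finitely many standard complex Gaussians and their conjugates. Let $\mc V_j$ be the span of the products of at most $j$ entries of $X$, and put $\|F\|^2=\E_X|F|^2$. We say that $X$ \emph{has bounds} $(\beta;\beta_1,\dots,\beta_J)$ if the following holds. There are Hilbert norms $\|\cdot\|_{(j)}$ on polynomials, with $\|1\|_{(j)}=1$ and $|\E_XF|\le\|F\|_{(j)}$, such that every POVM of the tree satisfies
\begin{equation}\label{eq:bounds}
\sum_ew_e\|X_eF\|^2\le\beta\|F\|^2\quad(F\in\mc V_J),\qquad
\sum_ew_e\|X_eF\|_{(j)}^2\le\beta_j\|F\|_{(j)}^2\quad(F\in\mc V_j,\ j\le J).
\end{equation}

\begin{lemma}\label{lem:expansion}
Let $X$ have bounds $(\beta;\beta_1,\dots,\beta_J)$. Fix rates $r$, a number $\kappa>0$, and a set of \emph{active} edges on which $r_e\ge\kappa w_e$. Put $\theta=\tau/\kappa$. Let $x_e=w_eX_e$ on active edges and $x_e=0$ elsewhere, and let $\Omega$ be an event on which $r+x\ge0$. Then $\E_X[1_\Omega P_{r+x}]$ has density $1+\sum_{j=1}^J\bar I_j+\mc R$ with respect to $P_r$. Here $\bar I_j$ depends on the law of $X$ only through $\E X^{\otimes j}$, and
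\begin{equation}
\E_r\bar I_j^2\le\Big(\frac{3\theta\beta_j}{j}\Big)^j,\qquad
\E_r|\mc R|\le2\tau\sqrt{n\beta}\Big(\frac{3\theta\beta}{J}\Big)^{J/2}+\sqrt{(J+1)\Pr(\Omega^c)\exp(\theta\beta)} .
\end{equation}
\end{lemma}

\begin{proof}
Work under $P_r$, with $X$ independent of the chain. Let $\chi_e(t)$ indicate that $e$ has been crossed by time $t$, and let $\tilde\chi_e(t)=\chi_e(t)-r_e\int_0^t1_{e\in v_u}du$. These are orthogonal martingales. Bounded predictable integrands $H_e$ with values in a Hilbert space satisfy the isometry \cite{bremaud}
\begin{equation}\label{eq:isometry}
\E_r\Big\|\sum_e\int_0^tH_e\,d\tilde\chi_e\Big\|^2=\E_r\int_0^t\sum_{e\in v_u}r_e\|H_e\|^2du .
\end{equation}
Define
\begin{equation}
M=\sum_{e\text{ active}}\frac{x_e}{r_e}\tilde\chi_e,\qquad I_0=1,\qquad I_{j+1}(t)=\int_0^tI_j(u-)\,dM_u,\qquad\bar I_j=\E_XI_j(\tau).
\end{equation}
For each trajectory, $I_j(t)$ is a homogeneous polynomial of degree $j$ in $X$. Regard it as a vector of $\mc V_j$. Since $w_e^2/r_e\le w_e/\kappa$ on active edges, repeated use of \eqref{eq:isometry} and \eqref{eq:bounds} gives, for $t\le\tau$ and $j\le J$,
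\begin{equation}\label{eq:iterated}
\E_r\|I_j(t)\|_{(j)}^2\le(\theta\beta_j)^j/j!,\qquad\E_r\|I_j(t)\|^2\le(\theta\beta)^j/j! .
\end{equation}
The first inequality and $j!\ge(j/3)^j$ bound $\bar I_j$.

On $\Omega$, the likelihood ratio of $P_{r+x}$ up to time $t$ is
\[
L_t=\prod_{e\text{ active, crossed}}(1+x_e/r_e)\,\exp\Big(-\int_0^t\sum_{e\in v_u}x_e\,du\Big),
\]
and it solves $dL=L_-dM$. So $R=L-\sum_{j\le J}I_j$ solves $dR=(R_-+I_{J,-})dM$ with $R_0=0$. Using $1+x_e/r_e\ge0$ at the jumps, we get
\[
d|R|\le|R_-|\,dM+|I_{J,-}|\sum_{e\text{ active}}|x_e|\big(r_e^{-1}d\chi_e+1_{e\in v_t}dt\big).
\]
For fixed $X$ all these processes are bounded. Therefore $\E_r|R_\tau|\le2\E_r\int_0^\tau\sum_{e\in v_t}w_e|X_eI_J(t)|dt$. By Cauchy--Schwarz, $\sum_ew_e\E_X|X_eI_J|\le\sqrt{n\beta}\,\|I_J\|$. With \eqref{eq:iterated}, this bounds the first term of
\[
\mc R=\E_X[1_\Omega R_\tau]-\sum_{j=0}^J\E_X[1_{\Omega^c}I_j(\tau)].
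\]
The second term has $L^1(P_r)$ norm at most $\sqrt{\Pr(\Omega^c)}\sum_{j\le J}\sqrt{(\theta\beta)^j/j!}$. One more use of Cauchy--Schwarz finishes the proof.
\end{proof}

To verify \eqref{eq:bounds} we use the Hermite decomposition \cite{janson}. For each complex Gaussian $z$, put $a=\partial_z$ and $b=\partial_{\bar z}$. These are independent bosonic annihilation operators, and the multiplication operators are $z=a^\dagger+b$ and $\bar z=b^\dagger+a$. A polynomial splits orthogonally as $F=\sum_mF_m$, where $F_m$ has \emph{level} $m$, meaning total occupation number $m$. In particular $F_0=\E F$. All our norms $\|\cdot\|_{(j)}$ have the form
\begin{equation}\label{eq:weighted}
\|F\|_{(j)}^2=\sum_m\lambda^{-m}\|F_m\|^2,
\end{equation}
with $\lambda\ge1$ depending on $j$. For an operator that shifts the level by a fixed amount, a bound in this norm can be checked on each level separately.

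\begin{lemma}\label{lem:wishart}
Let $X=GG^\dagger-s\id$ with $G$ an $n\times s$ standard complex Gaussian matrix, and put $\alpha_j=2j(s+2j+1)$. For every $J$, $X$ has bounds $\beta=9(ns+\alpha_J)$ and $\beta_j=9\sqrt{\alpha_j(ns+\alpha_j)}$.
\end{lemma}

\begin{proof}
Let $a_l,b_l$ be the operators of the Gaussian $\langle\phi_e|G_l\rangle$, where $G_l$ is the $l$-th column. Then
\[
X_e=K_e^\dagger+D_e+K_e,\qquad K_e=\sum_{l=1}^sa_lb_l,\qquad D_e=\sum_{l=1}^s(a_l^\dagger a_l+b_l^\dagger b_l).
\]
The three terms shift the level by $2$, $0$ and $-2$. The operator $D_e$ is linear in $|\phi_e\rangle\langle\phi_e|$, so $\sum_ew_eD_e=m$ on level $m$. On that level $D_e^2\le mD_e$. Also $K_e^\dagger K_e\le(s+m)D_e$, because the map $(U_l)\mapsto\sum_la_lU_l$ into level $m-2$ has squared norm $\|\sum_la_la_l^\dagger\|\le s+m$. Finally $K_eK_e^\dagger=K_e^\dagger K_e+s+D_e$. Thus each $O_e\in\{K_e^\dagger,D_e,K_e\}$ satisfies, on level $m$,
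\begin{equation}\label{eq:oneparty}
O_e^\dagger O_e\le\epsilon s+(s+m+1)D_e,\qquad\sum_ew_eO_e^\dagger O_e\le\epsilon ns+m(s+m+1),
\end{equation}
where $\epsilon=1$ for $K_e^\dagger$ and $\epsilon=0$ otherwise.

Polynomials in $\mc V_j$ have levels $m\le2j$, so the last bound is at most $\epsilon ns+\alpha_j$. This gives $\beta$. With $\lambda^4=1+ns/\alpha_j$ in \eqref{eq:weighted}, the three weighted bounds are $\lambda^{-2}(ns+\alpha_j)$, $\alpha_j$ and $\lambda^2\alpha_j$. Each is at most $\sqrt{\alpha_j(ns+\alpha_j)}$, which gives $\beta_j$.
\end{proof}

\section{Sample Complexity against Product States}\label{app:product}

\begin{proof}[Lower bounds in Theorems~\ref{thm:product} and \ref{thm:main}(a)]
For Theorem~\ref{thm:main}(a), let $\mu$ be the point mass at $\id/d$, and combine \eqref{eq:bias} with Proposition~\ref{prop:mixed} below.

For Theorem~\ref{thm:product}, suppose $T\le c\sqrt N\sqrt k$. Once $\rho_B$ is fixed, a single-copy protocol on $\rho_A\otimes\rho_B$ is a single-copy protocol on $\rho_A$, with POVM elements $\Tr_B[E(\id\otimes\rho_B)]$. The same holds with $A$ and $B$ exchanged. By Proposition~\ref{prop:mixed}, each step of
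\[
\rho_A\otimes\rho_B\ \longrightarrow\ (\id/N)\otimes\rho_B\ \longrightarrow\ \id/d\ \longrightarrow\ \pi_{d,k}
\]
changes $q$ by at most $0.1$. This contradicts \eqref{eq:bias}.
\end{proof}

\begin{proposition}\label{prop:mixed}
There is $c>0$ such that, for large $n$ and every $s\ge1$, each adaptive single-copy protocol with $T\le c\sqrt n\,s$ copies has $|q(\pi_{n,s})-q(\id/n)|\le0.1$.
\end{proposition}

\begin{proof}
Pad the protocol to $T=\lfloor c\sqrt n\,s\rfloor$. Put $\tau=4T/(ns)$ and $J=\lceil\sqrt n\,s\rceil$. Apply Lemma~\ref{lem:expansion} with $r_e=sw_e$, $\kappa=s$, all edges active, $X=GG^\dagger-s\id$, and $\Omega$ the sure event. Then $\theta\le8c/J$ and $\tau\sqrt n\le4c$.

For $j\le J$ we have $\alpha_j\le8j^2s$ and $\alpha_j\le8jJ$. Lemma~\ref{lem:wishart} therefore gives $\beta_j\le CjJ$ and $\beta\le CJ^2$. Hence
\[
\operatorname{TV}(\E P_{GG^\dagger},P_{s\id})\le\sum_{j\ge1}(Cc)^{j/2}+CJ(Cc)^{J/2}\le0.05
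\]
for small $c$. Since $\Tr GG^\dagger\ge ns/2$ with probability $1-o(1)$, Eq.~\eqref{eq:clock} completes the proof.
\end{proof}

\section{Sample Complexity against Separable States}\label{app:main}

By \eqref{eq:bias}, the lower bounds in Theorem~\ref{thm:main}(b) follow from the next statement.

\begin{proposition}\label{prop:hard}
There are $c,C_0>0$ such that, for large $d$ and $C_0N\le k\le d$, some distribution $\mu$ on separable states has $|q(\pi_{d,k})-q(\mu)|\le0.1$ for every adaptive single-copy protocol with $T\le cNk^{4/3}$, and for every separable one with $T\le cNk^{3/2}$.
\end{proposition}

\begin{proof}
\emph{The ensembles.} Write $k=\sum_is_i$ with $s_i\in\{4,5\}$. Consider $W=k\id+\sum_iZ_i$ with independent summands, each of one of the types
\begin{equation}
\text{(I)}\ \ G_iG_i^\dagger-s_i\id,\qquad
\text{(II)}\ \ \sqrt{s_i}\,(z_iz_i^\dagger-\id),\qquad
\text{(III)}\ \ \sqrt{s_i}\,(g_ig_i^\dagger-\id)\otimes(h_ih_i^\dagger-\id).
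\end{equation}
Here $G_i\in\mathbb C^{d\times s_i}$, $z_i\in\mathbb C^d$ and $g_i,h_i\in\mathbb C^N$ are standard Gaussian. In any dimension $\E(zz^\dagger-\id)^{\otimes2}$ is the operator $S$ that swaps two copies, and $S_{AB}=S_A\otimes S_B$. So all three types satisfy
\begin{equation}\label{eq:match}
\E Z_i=0,\qquad\E Z_i^{\otimes2}=s_iS_{AB}.
\end{equation}
In particular $\Tr W$ has mean and variance $dk$. If all summands have type I, then $W/\Tr W\sim\pi_{d,k}$.

Suppose all summands have type II or III. Then
\begin{equation}\label{eq:decomposition}
W=\sum_{\rm II}\sqrt{s_i}\,z_iz_i^\dagger+\sum_{\rm III}\sqrt{s_i}\,g_ig_i^\dagger\otimes h_ih_i^\dagger+\Big(\frac{k'}2\id-\Sigma_A\Big)\otimes\id+\id\otimes\Big(\frac{k'}2\id-\Sigma_B\Big),
\end{equation}
where $k'=k-\sum_i\sqrt{s_i}\ge k/2$, $\Sigma_A=\sum_{\rm III}\sqrt{s_i}(g_ig_i^\dagger-\id)$, and $\Sigma_B$ is defined likewise. For a unit vector $u$, Bernstein's inequality gives $\Pr(|\langle u|\Sigma_A|u\rangle|>k/32)\le2\exp(-c'k)$. Take a union bound over a $\frac14$-net of size $9^{2N}$ \cite{vershynin}. For $C_0$ large and any fixed set of type III indices, we obtain
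\begin{equation}\label{eq:net}
\Pr\big(\max(\|\Sigma_A\|_\infty,\|\Sigma_B\|_\infty)>k/16\big)\le\exp(-c'k).
\end{equation}
Outside this event $W\ge\frac38k\id$, and the same holds if one summand $Z_i$ is left out throughout. If moreover all summands have type III, then \eqref{eq:decomposition} is a separable decomposition. For this last choice of types, let $\mu$ be the law of the state that equals $W/\Tr W$ outside the event in \eqref{eq:net} and $\id/d$ on it.

\emph{The replacement.} Pad $T$ to the integer part of its allowed maximum, and put
\[
\tau=\frac{4T}{dk}\le1,\qquad\kappa=\frac k8,\qquad\eta=\frac T{Nk^2},\qquad\theta=\frac\tau\kappa=\frac{32\eta}N .
\]
When $W$ is not positive semidefinite, let $P_W$ be an arbitrary fixed law. By \eqref{eq:clock} and \eqref{eq:net}, it suffices to show that $\E P_W$ moves by at most $0.05$ in total variation between the all-I and the all-III ensembles.

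We first change the summands from I to II, one at a time, and then from II to III. This takes at most $k/2$ steps. In the step that changes $Z_i$, put $W'=W-Z_i$ and $r_e=w_eW'_e$, and call $e$ active if $W'_e\ge\kappa$. Define $x$ as in Lemma~\ref{lem:expansion} with $X=Z_i$. For either type of $Z_i$, we may replace $P_W$ by $1_\Omega P_{r+x}$ at an average cost $Cd^2\exp(-c'k)$, as we now check.

In a step from I to II, both $W$ and $W'$ are positive semidefinite. So $r+x\ge0$, and we take $\Omega$ to be the sure event. The rates $r+x$ differ from those of $P_W$ only on inactive edges. The cost is bounded by \eqref{eq:coupling} under $P_W$, Cauchy--Schwarz, $\E\|Z_i\|_2^2\le5d^2$, and Lemma~\ref{lem:posterior} below.

In a step from II to III, discard the event \eqref{eq:net} for the other summands. Then all edges are active. For type II, let $\Omega$ be the sure event. For type III, let $\Omega$ be the event $\sqrt{s_i}\max(\|g_i\|^2,\|h_i\|^2)\le k/8$, whose complement has probability at most $\exp(-c'k)$ by \eqref{eq:net}. In both cases $Z_i\ge-\frac k8\id$ on $\Omega$, so $W\ge0$ and $P_W=P_{r+x}$ there.

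Now condition on the other summands and apply Lemma~\ref{lem:expansion} to both types of $Z_i$. The rates $r$ and the active edges are the same for both. By \eqref{eq:match}, the terms $\bar I_1$ and $\bar I_2$ cancel.

\emph{General protocols.} Here $\eta\le ck^{-2/3}\le cN^{-2/3}$. Take $J=\lceil N^{1/3}\rceil$. By Lemma~\ref{lem:wishart} and Lemma~\ref{lem:general} below, all three types have bounds $\beta\le CN^2$ and $\beta_j\le CNj^3$. So $\theta\beta\le CcJ$, and for small $c$
\begin{equation}\label{eq:remainder}
\E_r|\mc R|\le Cd\,2^{-J}+\exp(-c'k)=o(1/k).
\end{equation}
Since $\eta J^2\le4c$,
\[
\sum_{j=3}^J\E_r|\bar I_j|\le\sum_{j=3}^J(C\eta j^2)^{j/2}\le\sum_{j\ge3}(C\eta j^2)^{3/2}2^{3-j}\le C\eta^{3/2}.
\]
All steps together cost at most $Ck\eta^{3/2}+o(1)\le Cc^{3/2}+o(1)$.

\emph{Separable protocols.} Here $\eta\le ck^{-1/2}\le cN^{-1/2}$. Take $J=\lceil\sqrt N\rceil$. By Lemma~\ref{lem:local} below, $\beta\le CN^2$ and $\beta_j\le CNj^2$. Again $\theta\beta\le CcJ$, so \eqref{eq:remainder} holds. Since $\eta J\le2c$,
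\[
\sum_{j=4}^J\E_r|\bar I_j|\le\sum_{j=4}^J(C\eta j)^{j/2}\le C\eta^2 .
\]
The same lemma gives $\E_r|\bar I_3|\le C\eta^{3/2}N^{-1/2}$. All steps together cost at most
\[
Ck(\eta^{3/2}N^{-1/2}+\eta^2)+o(1)\le Cc^{3/2}(k/d)^{1/4}+Cc^2+o(1).
\]
In both cases a small $c$ makes the total less than $0.05$.
\end{proof}

The first of the three remaining lemmas says that an adaptive protocol cannot find the kernel of the state. It is related to the permanent inequality used in Refs.~\cite{cchl,lw}.

\begin{lemma}\label{lem:posterior}
In a step from I to II, draw $W$ and then the chain from $P_W$. For either type of $Z_i$ and every $t\le\tau$,
\[
\E\sum_{e\in v_t}w_e1\{W'_e<k/8\}\le d\exp(-c'k).
\]
\end{lemma}

\begin{proof}
A summand of type II satisfies $s_j\id+Z_j\ge\frac12s_j\id$. If the type II indices other than $i$ have $\sum s_j\ge k/4$, then $W'\ge\frac k8\id$ and there is nothing to prove. Otherwise the type I blocks other than $i$ form a $d\times\ell$ Gaussian matrix $G$ with $\ell\ge k/2$. We have $W'\ge GG^\dagger$ and $W=GG^\dagger+V$, where $V\ge0$ is independent of $G$.

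Condition on $V$ and on the trajectory up to time $t$. We may assume that $v_t$ is not a leaf. If $\phi_1,\phi_2,\dots$ are the observed vectors, the conditional density of $G$ is proportional to
\[
\exp\big(-(1+t)\|G\|_2^2\big)\prod_u\big(\|G^\dagger\phi_u\|^2+\langle\phi_u|V|\phi_u\rangle\big).
\]
Fix $e\in v_t$, put $y=G^\dagger\phi_e\in\mathbb C^\ell$, and condition also on the restriction of $G^\dagger$ to $\phi_e^\perp$. The product is then a sum of squared moduli of holomorphic polynomials in $y$. Homogeneous holomorphic polynomials of different degrees are orthogonal on spheres. So the spherical average of the product is a polynomial in $\|y\|^2$ with nonnegative coefficients.

It follows that the law of $(1+t)\|y\|^2$ is a mixture of Gamma laws with unit scale and shapes at least $\ell$. Since $t\le1$, the conditional probability of $\|y\|^2<k/8$ is at most $\Pr(\mathrm{Gamma}(\ell)<\ell/2)\le\exp(-c'k)$. Now use $W'_e\ge\|y\|^2$ and $\sum_ew_e=d$.
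\end{proof}

\begin{lemma}\label{lem:general}
Let $Y=(gg^\dagger-\id)\otimes(hh^\dagger-\id)$ and $J=\lceil N^{1/3}\rceil$. For arbitrary POVMs, $Y$ has bounds $\beta\le CN^2$ and $\beta_j\le CNj^3$.
\end{lemma}

\begin{proof}
\emph{The bound $\beta_j$.} Put $\bar m=4j+4$, which bounds all levels that occur. Let $a_1,\dots,a_N$ be any one of the four families of annihilation operators of $g$ and $h$. On these levels,
\begin{equation}\label{eq:ladder}
\sum_i\|a_iF\|^2\le\bar m\|F\|^2,\qquad
\sum_i\|a_i^\dagger F\|^2\le(N+\bar m)\|F\|^2,\qquad
\Big\|\sum_ia_i^\dagger U_i\Big\|^2\le\bar m\sum_i\|U_i\|^2 .
\end{equation}
The second bound follows from the commutation relation, and the third is the adjoint of the first.

Multiplication by $Y_e$ is the normally ordered form of
\[
\sum_{i_1,\dots,i_4}\overline{(\phi_e)_{i_1i_2}}\,(\phi_e)_{i_3i_4}\,g_{i_1}h_{i_2}\bar g_{i_3}\bar h_{i_4}.
\]
It has $16$ terms, since each of the four legs either creates or annihilates. Consider a term $O_e$ with $f$ creating legs, which shifts the level by $2f-4$. One of the pairs $(1,2)$ and $(3,4)$ has $f'\le f/2$ creating legs. By symmetry, let it be $(3,4)$. We build $O_eF$ in five steps and track the sum of the squared norms over all free indices.
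\begin{enumerate}
\item Apply the $4-f$ annihilators, leaving their indices free. This costs a factor $\bar m^{4-f}$.
\item Apply the $f'$ creators of the pair $(3,4)$, leaving their indices free. This costs $(N+\bar m)^{f'}$.
\item Contract $(i_3,i_4)$ with $\phi_e$. By \eqref{eq:povm}, the total is unchanged after summing over $e$ with weights $w_e$.
\item Contract the annihilating indices of the pair $(1,2)$ with $\overline{\phi_e}$, whose other indices become free. The total does not increase, because $\|\phi_e\|=1$.
\item Apply the remaining $f-f'$ creators and sum over their indices. This costs $\bar m^{f-f'}$.
\end{enumerate}
With $\lambda^4=1+N/\bar m$, this proves $\sum_ew_e\|O_eF\|^2\le\bar m^4\lambda^{4f'}\|F\|^2\le\bar m^4\lambda^{2f}\|F\|^2$. In the norm \eqref{eq:weighted} the bound becomes $\bar m^4\lambda^4$ for every $f$. So we can take $\beta_j=256\,\bar m^3(N+\bar m)\le CNj^3$.

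\emph{The bound $\beta$.} We use two standard facts, valid for $q\ge2$. A Gaussian polynomial of degree at most $m$ satisfies $\|F\|_{L^q}\le(q-1)^{m/2}\|F\|$ \cite{janson}. An $L$-Lipschitz function of a standard Gaussian vector is within $CL\sqrt q$ of its mean in $L^q$ \cite{vershynin}.

Put $p=4J+1$. H\"older's inequality and the first fact give, for $F\in\mc V_J$,
\[
\sum_ew_e\|Y_eF\|^2\le\Big\|\sum_ew_eY_e^2\Big\|_{L^p}\Big(\frac{p+1}{p-1}\Big)^{4J}\|F\|^2\le8\Big\|\sum_ew_eY_e^2\Big\|_{L^p}\|F\|^2 .
\]
Let $u_e=\langle\phi_e|g\otimes h\rangle$ and $\Phi(g,h)=(\sum_ew_e|u_e|^4)^{1/4}$. Since $Y_e=(1-\E_g)(1-\E_h)|u_e|^2$, Jensen's inequality gives $\|\sum_ew_eY_e^2\|_{L^p}\le16\|\Phi\|_{L^{4p}}^4$. It remains to show $\|\Phi\|_{L^{4p}}\le C\sqrt N$.

The function $\Phi$ is a seminorm in each argument. It satisfies $\Phi\le\|g\|\|h\|$, because $\sum_ew_e|u_e|^2=\|g\|^2\|h\|^2$. So $\Lambda(h)=\sup_{\|g\|=1}\Phi(g,h)$ is $1$-Lipschitz. Put
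\[
\zeta_e=\sup_{\|g\|=1}|u_e|^2=\langle h|\Tr_A(|\phi_e\rangle\langle\phi_e|)|h\rangle .
\]
This is a convex combination of unit exponential variables, so $\E\zeta_e^l\le l!$. Hence $\E\Phi^4=2\sum_ew_e\E\zeta_e^2\le4N^2$. By H\"older's inequality,
\[
\Lambda^4\le(\|h\|^2)^{2/3}\Big(\sum_ew_e\zeta_e^4\Big)^{1/3},\qquad\E\Lambda^4\le N^{2/3}(24N^2)^{1/3}\le3N^{4/3}.
\]
Concentration in $g$, and then for $\Lambda$ in $h$, gives $\|\Phi-\E_g\Phi\|_{L^q}\le C\sqrt q\,(N^{1/3}+\sqrt q)$. By the same estimate with $g$ and $h$ exchanged, $\E_g\Phi$ is $CN^{1/3}$-Lipschitz in $h$. Altogether $\|\Phi\|_{L^q}\le C(\sqrt N+\sqrt q\,N^{1/3}+q)$. For $q=4p=O(N^{1/3})$ this is $O(\sqrt N)$.
\end{proof}

\begin{lemma}\label{lem:local}
Suppose all $\phi_e$ are product vectors, and let $J=\lceil\sqrt N\rceil$. Each of the types I, II and III has bounds $\beta\le CN^2$ and $\beta_j\le CNj^2$, and satisfies $\E_r\bar I_3^2\le C\theta^3N^2$ in Lemma~\ref{lem:expansion}.
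\end{lemma}

\begin{proof}
For types I and II the bounds follow from Lemma~\ref{lem:wishart}. For type III, $Y_e$ is the tensor product of two operators $K_e^\dagger+D_e+K_e$ with $s=1$, one acting on functions of $g$ and one on functions of $h$. For each of the nine terms, take the tensor product of the first inequalities in \eqref{eq:oneparty}. The right side is linear in $|\phi_e\rangle\langle\phi_e|$, if the constant $\epsilon$ is read as $\epsilon$ times the trace of the local projector. So \eqref{eq:povm} gives, on levels $(m,m')$,
\begin{equation}\label{eq:twoparty}
\sum_ew_e(O_e\otimes O'_e)^\dagger(O_e\otimes O'_e)\le[\epsilon N+m(m+2)]\,[\epsilon'N+m'(m'+2)].
\end{equation}
Use the weights of Lemma~\ref{lem:wishart} with $n=N$ and $s=1$. We get $\beta_j=81\alpha_j(N+\alpha_j)\le CNj^2$ and $\beta=81(N+\alpha_J)^2\le CN^2$.

Both $K_e$ and $D_e$ annihilate constants. So for $X=GG^\dagger-s\id$ we have $\E_X[X_{e_3}X_{e_2}X_{e_1}]=K_{e_3}D_{e_2}K_{e_1}^\dagger1$, and for $Y$ the same holds in each tensor factor. Thus $\bar I_3$ is the iterated integral in which these three operators replace the three multiplications. Apply \eqref{eq:isometry} three times, with \eqref{eq:oneparty} or \eqref{eq:twoparty}. The first operator costs $CN^2$. The other two have $\epsilon=\epsilon'=0$ and act on bounded levels, so each costs $C$.
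\end{proof}

\section{Sample Complexity Upper Bounds}\label{app:upper}

A protocol with the guarantees $0.95$ and $0.05$ of Theorem~\ref{thm:main} has completeness at least $0.475$ and soundness at least $1-0.05/0.475>5/6$ on every $\pi^\mu_{d,k}$. So it suffices to prove these guarantees.

Put $\Delta_A=\rho_A-\id/N$ and $v_A=\|\Delta_A\|_2^2$, and likewise for $B$. Write
\begin{equation}
\rho=\frac\id d+\Delta_A\otimes\frac\id N+\frac\id N\otimes\Delta_B+\Delta ,
\end{equation}
so that both partial traces of $\Delta$ vanish. The correlation matrix $\mc T$ is the real coefficient matrix of $\Delta$ in orthonormal bases of traceless Hermitian matrices on $A$ and $B$. Put $t_p=\|\mc T\|_p^p$. Then $t_2=\|\Delta\|_2^2$ and $\|\rho-\id/d\|_2^2=t_2+(v_A+v_B)/N$.

Let $\Gamma$ denote partial transposition on $B$. Every separable state satisfies the three criteria \cite{guhne,elben20,devicente,imai}
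\begin{equation}\label{eq:criteria}
t_2\le1/N+v_A,\qquad p_3:=\Tr[(\rho^\Gamma)^3]\ge t_2^2,\qquad t_4\ge t_2^3 .
\end{equation}
The first follows from $\Tr\rho^2\le\Tr\rho_A^2$. The second is Cauchy--Schwarz for the eigenvalues of $\rho^\Gamma\ge0$. The third follows from $t_2^3\le t_1^2t_4$ and $t_1\le1$, which holds for pure product states and extends by convexity.

For a bipartite matrix $H$ and permutations $\sigma,\sigma'$ of $m$ points, put
\[
H_{\sigma,\sigma'}=\sum_{x,y}\prod_{u=1}^mH_{x_uy_u,\;x_{\sigma(u)}y_{\sigma'(u)}} .
\]
Let $H$ be $\Delta$ or $\Delta^\Gamma$. Then $H_{\sigma,\sigma'}=0$ if either permutation has a fixed point. Otherwise the contraction has no self-loop, and repeated use of Cauchy--Schwarz gives
\begin{equation}\label{eq:contraction}
|H_{\sigma,\sigma'}|\le t_2^{m/2}.
\end{equation}

We use one more elementary bound. Let $\xi_1,\dots,\xi_m$ be independent centered random vectors with covariances at most $\nu\id$. If $F$ is a multilinear map whose coefficients have Euclidean norm $\|F\|_2$, then
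\begin{equation}\label{eq:multilinear}
\E\|F(\xi_1,\dots,\xi_m)\|^2\le\nu^m\|F\|_2^2 .
\end{equation}
The empirical frequencies of $T_0$ samples from a distribution $p$ have covariance at most $\operatorname{diag}(p)/T_0$.

\subsection{Proof of Theorems~\ref{thm:product} and \ref{thm:main}(a)}

For $\omega\sim\pi_{n,s}$, uniformly in $s$,
\begin{equation}\label{eq:purity}
s\|\omega-\id/n\|_2^2\to1\quad\text{in probability as }n\to\infty .
\end{equation}
To see this, put $W=GG^\dagger$ and write $\|W-(\Tr W)\id/n\|_2^2$ as a diagonal and an off-diagonal part. The diagonal part has mean at most $ns$. The off-diagonal part has mean $n(n-1)s$. Its variance is $O(n^3s^2)$, since entries with disjoint indices are independent and $\E|W_{12}|^4=2s(s+1)$. Finally $\Tr W/(ns)\to1$.

We use the standard collision estimator \cite{elben19,anshu}. Choose Haar-random bases $\{a_x\}$ of $A$ and $\{b_y\}$ of $B$, and let $p_{xy}$ be the table of outcome probabilities. Projecting it onto the tables with zero row and column sums gives $M_{xy}=\langle a_xb_y|\Delta|a_xb_y\rangle$. Two batches of $T_0$ copies give independent projected empirical tables $\hat M$ and $\hat M'$. Put $\hat t_2=(N+1)^2\sum_{x,y}\hat M_{xy}\hat M'_{xy}$.

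For a Haar-random vector, $\E|a\rangle\langle a|^{\otimes m}$ is the sum of all permutation operators divided by $N(N+1)\cdots(N+m-1)$. With \eqref{eq:contraction} this gives
\[
\E M_{xy}^2=\frac{t_2}{N^2(N+1)^2},\qquad\E M_{xy}^4\le\frac{81t_2^2}{d^4},\qquad\E p_{xy}^2\le\frac4{d^2}.
\]
So $\E\hat t_2=t_2$, and
\[
\E\hat t_2^{\,2}\le(N+1)^4\,\E\Big[\|M\|_2^4+\frac2{T_0}\sum p_{xy}M_{xy}^2+\frac1{T_0^2}\sum p_{xy}^2\Big]\le C\Big(t_2+\frac N{T_0}\Big)^2 .
\]
For one party, use $\hat v_A=(N+1)\sum_x(\hat p_x-1/N)(\hat p'_x-1/N)$. The same calculation gives $\E\hat v_A=v_A$ and $\E\hat v_A^2\le C(v_A+\sqrt N/T_0)^2$.

Now average over a constant number of independent rounds. For $0<\varepsilon\le1$, with probability $0.999$, we estimate $t_2$ within $(t_2+\varepsilon)/100$ from $O(N/\varepsilon)$ copies. Likewise we estimate $v_A$ within $(v_A+\varepsilon)/100$ from $O(\sqrt N/\varepsilon)$ copies.

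For Theorem~\ref{thm:product}, take $\varepsilon=k^{-1/2}$ and output ``entangled'' if $\hat v_A<\varepsilon/2$. This uses $O(d^{1/4}k^{1/2})$ copies. By \eqref{eq:purity}, $v_A/\varepsilon\to1$ on the product half. On the other half $\rho_A\sim\pi_{N,Nk}$, so $v_A/\varepsilon\to0$. Aubrun, Szarek and Ye \cite{asy} proved that there is $c_0>0$ such that $\rho\sim\pi_{d,k}$ is entangled with probability $1-o(1)$ whenever $k\le c_0d^{3/2}$. Hence the protocol succeeds.

For Theorem~\ref{thm:main}, take $\varepsilon=1/k$. Say that the state passes the \emph{screening} if $\hat t_2\ge0.9/k$ and $\hat v_A,\hat v_B\le0.1/k$. This uses $O(Nk)$ copies. By \eqref{eq:purity}, $\rho\sim\pi_{d,k}$ passes with probability at least $0.99$. A state passes with probability at most $0.01$ unless
\begin{equation}\label{eq:screen}
t_2\ge0.8/k,\qquad v_A,v_B\le0.2/k .
\end{equation}
If $k\le N/2$, the first criterion in \eqref{eq:criteria} shows that no separable state satisfies \eqref{eq:screen}. The screening alone therefore proves Theorem~\ref{thm:main}(a).

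\subsection{Proof of Theorem~\ref{thm:main}(b) for general measurements}

Both protocols for part (b) have the same form. After the screening, they run a constant number of independent rounds. A round chooses random bases, measures three or four batches of $T_0\ge Nk^{4/3}\ge d^{7/6}$ copies, and computes a statistic $\hat f$. Let $f$ be the mean of $\hat f$ given the state and the bases. The output is ``entangled'' if the screening was passed, no empirical frequency in the rounds exceeds $2/d$, and the average of $\hat f$ is below a threshold.

Call a round \emph{flat} if all its outcome probabilities are at most $3/d$. Put $\tilde f=\hat f$ in a flat round and $\tilde f=f$ otherwise, so that $\E\tilde f=\E f$. A round that is not flat passes the frequency check with probability $o(1)$. For $\rho\sim\pi_{d,k}$, the probabilities in any fixed basis are independent $\mathrm{Gamma}(k)$ variables divided by their sum. Chernoff bounds then show that all rounds are flat and pass the check with probability $1-o(1)$. It therefore suffices to analyze $\tilde f$, whose sampling noise obeys \eqref{eq:multilinear} with $\nu=3/(dT_0)$.

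\emph{The statistic.} Take $T_0=\lceil C_1Nk^{4/3}\rceil$, with $C_1\ge1$ a large constant, and the threshold $0.1/k^2$. Choose Haar-random bases $\{a_i\}$ and $\{b_i\}$, and measure in the basis \eqref{eq:swapbasis} built from them. Let $R$ be the symmetric matrix with zero diagonal and entries $R_{ij}=(p_{ij+}-p_{ij-})/2$. With $H=\Delta^\Gamma$, for $i\ne j$,
\[
R_{ij}=\tfrac12(Q_{ij}+Q_{ji}),\qquad Q_{ij}=\langle a_ib_j|\rho|a_jb_i\rangle=\langle a_i\bar b_i|H|a_j\bar b_j\rangle .
\]
Three batches give empirical versions $\hat R_1,\hat R_2,\hat R_3$. Put $\hat f=4N^3\Tr(\hat R_1\hat R_2\hat R_3)$, so that $f=4N^3\Tr R^3$. By \eqref{eq:multilinear},
\begin{equation}\label{eq:noise}
\E\tilde f^2\le\E f^2+CN^6\big(\nu\,\E\Tr R^4+\nu^2N\,\E\Tr R^2+\nu^3N^3\big).
\end{equation}

\emph{Random states.} For $\rho\sim\pi_{d,k}$, each $2R_{ij}$ is a difference of two $\mathrm{Gamma}(k)$ variables divided by the sum of all $d$ variables. The differences for $i<j$ are independent and symmetric, with variance $2k$ and fourth moment $O(k^2)$. The normalized vector is independent of the sum. So a moment of degree $m$ equals that of the numerators divided by the $m$-th moment of the sum, which is at least $(dk)^m$. With $\nu_0=1/(d^2k)$, we get
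\[
\E(\Tr R^3)^2\le CN^3\nu_0^3,\qquad\E\Tr R^4\le CN^3\nu_0^2,\qquad\E\Tr R^2\le CN^2\nu_0 .
\]
Hence $\E\tilde f^2\le C\big(\frac1{Nk}+\frac N{T_0}\big)^3\le(C/C_1^3+o(1))k^{-4}$. For large $C_1$, the average of $\tilde f$ is below the threshold with probability $0.99$.

\emph{Moments for a fixed state.} Put $y=\|H\|_3^2$. Then $t_2^3\le N^2y^3$ and $\Tr H^4\le y^2$. The Weingarten formula \cite{weingarten}, applied to both bases, gives
\begin{equation}\label{eq:wg}
\E\prod_{u=1}^mQ_{i_uj_u}=\sum_{\gamma,\gamma'}\sum_{\sigma,\sigma'}\operatorname{Wg}(\sigma\gamma^{-1})\operatorname{Wg}(\sigma'\gamma'^{-1})H_{\sigma,\sigma'} .
\end{equation}
Here $\gamma$ and $\gamma'$ range over the permutations with $j_u=i_{\gamma(u)}$ for all $u$. For fixed $m$, $\operatorname{Wg}(\mathrm{id})=N^{-m}(1+O(N^{-2}))$ and $\operatorname{Wg}(\sigma)=O(N^{-m-|\sigma|})$, where $|\sigma|$ is the least number of transpositions with product $\sigma$.

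By \eqref{eq:contraction}, every moment \eqref{eq:wg} is $O(N^{-2m}t_2^{m/2})$. It vanishes unless the directed edges $(i_u,j_u)$ are balanced at every vertex. For a directed cycle through $m$ distinct vertices it equals $N^{-2m}[\Tr H^m+O(t_2^{m/2}/N)]$. Two of the eight orientations of a triangle are balanced, and only $O(N^3)$ closed walks of length four repeat a vertex. Therefore
\begin{equation}\label{eq:means}
\E f=\Tr H^3+O(t_2^{3/2}/N),\qquad\E\Tr R^2\le\frac{Ct_2}{N^2},\qquad\E\Tr R^4\le\frac C{N^4}\Big(y^2+\frac{t_2^2}N\Big).
\end{equation}

Next, $\E f^2$ is $16N^6$ times a sum over pairs of triangles. We distinguish three cases. In the last two, balance forces both triangles to be directed cycles.
\begin{enumerate}
\item The $O(N^4)$ pairs that share at least two vertices contribute $O(t_2^3/N^2)$.
\item There are $O(N^5)$ pairs that share one vertex. The terms with $(\sigma,\sigma')\ne(\gamma,\gamma')$ contribute $O(t_2^3/N^2)$. In the other terms $H_{\sigma,\sigma'}=\Tr[(H^3\otimes H^3)U]$ with $U\in\{\id,S_A,S_B,S_{AB}\}$. This has modulus at most $\|H^3\|_1^2=y^3$.
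\item For the $O(N^6)$ disjoint pairs, $\gamma=\gamma'$ consists of two $3$-cycles. The terms with $|\sigma\gamma^{-1}|+|\sigma'\gamma^{-1}|\ge2$ contribute $O(t_2^3/N^2)$. A single transposition either splits a $3$-cycle, which creates a fixed point and gives zero, or joins the two cycles. So the remaining terms again have the form $\Tr[(H^3\otimes H^3)U]$, and they contribute $O(y^3)$.
\end{enumerate}
Thus $\E f^2\le Cy^3$. Together with \eqref{eq:noise}, \eqref{eq:means} and $t_2\le Ny$, this yields
\begin{equation}\label{eq:triangle}
\E\tilde f^2\le C(y+N/T_0)^3 .
\end{equation}

\emph{Separable states.} Let $\rho$ be separable and satisfy \eqref{eq:screen}. By \eqref{eq:criteria}, $p_3\ge t_2^2\ge0.64/k^2$. Since $k\le c_0d$,
\[
\|\rho^\Gamma-H\|_3\le d^{-2/3}+N^{-2/3}(\sqrt{v_A}+\sqrt{v_B})\le C(c_0^{2/3}+N^{-1/3})\,p_3^{1/3},\qquad\frac{t_2^{3/2}}N\le2\sqrt{c_0}\,p_3 .
\]
Also $\|\rho^\Gamma\|_3^3=p_3$, because $\rho^\Gamma\ge0$. For small $c_0$, H\"older's inequality and \eqref{eq:means} give $\E f\ge p_3/2$ and $y^3\le2p_3^2$. Then \eqref{eq:triangle} gives $\E\tilde f^2\le Cp_3^2$. By Chebyshev's inequality, the average over a constant number of rounds is at least $p_3/4>0.1/k^2$ with probability $0.99$. This proves $T(d,k)=O(\sqrt d\,k^{4/3})$ with the stated guarantees.

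\subsection{Proof of Theorem~\ref{thm:main}(b) for local measurements}

\emph{The statistic.} Take $T_0=\lceil C_1Nk^{3/2}\rceil$ and the threshold $0.1/k^3$. Choose two Haar-random bases of $A$ and two of $B$, all independent. Measure one batch for each of the four pairs, and form the projected empirical tables $\hat M_{ij}$ as in the screening. Put
\[
\hat f=(N+1)^4\Tr(\hat M_{11}\hat M_{21}^{\top}\hat M_{22}\hat M_{12}^{\top}).
\]
On the space of traceless Hermitian matrices, let $\mc P_i$ be $N+1$ times the projection onto the matrices that are diagonal in the $i$-th basis of $A$. Define $\mc Q_j$ likewise for $B$. Then
\begin{equation}\label{eq:square}
f=\Tr(\mc P_1\mc T\mc Q_1\mc T^\top\mc P_2\mc T\mc Q_2\mc T^\top).
\end{equation}

\emph{Moments for a fixed state.} We claim that $\mc P_i-\id$ is centered and has covariance at most $(C/N)\id$. Identify a rank-one map $X\mapsto X_1\Tr(X_2X)$ with $X_1\otimes X_2$, which defines an isometry. Then $(\mc P_i-\id)/(N+1)$ corresponds to
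\[
\Psi=\sum_x|a_xa_x\rangle\langle a_xa_x|-\frac{\id+S}{N+1}.
\]
This operator is supported on the symmetric subspace, has zero partial trace, and satisfies $\|\Psi\|_2^2\le N$. The operators with the first two properties form the irreducible representation of $U(N)$ with highest weight $(2,0,\dots,0,-2)$. Its dimension is $\binom{N+1}2^2-N^2\ge N^4/4$. Schur orthogonality gives $\E\Psi=0$ and $\E|\Tr(K\Psi)|^2\le4\|K\|_2^2/N^3$ for all $K$. This proves the claim, and so $\E f=t_4$.

Put $y=\sqrt{t_4}$. Then $t_{2\ell}\le Ny^\ell$ for every $\ell\ge1$. Expand each $\mc P$ and $\mc Q$ in \eqref{eq:square} as the identity plus a fluctuation. A choice of $m\ge1$ fluctuations cuts the trace into $m$ arcs. By \eqref{eq:multilinear}, each fluctuation contributes $C/N$ to the second moment, and an arc with $\ell$ factors $\mc T$ or $\mc T^\top$ contributes $t_{2\ell}\le Ny^\ell$. Hence $\E f^2\le Cy^4$.

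Next consider a product of $\ell\le3$ cyclically consecutive factors from $M_{11},M_{21}^\top,M_{22},M_{12}^\top$. Average over its two end bases and expand the interior ones as above. Now $m$ fluctuations leave $m+1$ arcs, so the mean squared Hilbert--Schmidt norm of the product is at most $CN(y/N^2)^\ell$. This also holds for $\ell=0$, where the product is the $N\times N$ identity.

Sampling noise in $m\ge1$ of the four tables cuts the trace defining $\hat f$ into $m$ such products. They have total length $4-m$ and depend on disjoint sets of bases. The corresponding term has second moment at most
\[
CN^8\nu^mN^m(y/N^2)^{4-m}\le C(N/T_0)^my^{4-m}.
\]
Therefore
\begin{equation}\label{eq:fourcycle}
\E\tilde f^2\le C\big(\sqrt{t_4}+N/T_0\big)^4 .
\end{equation}

\emph{Separable states.} If $\rho$ is separable and satisfies \eqref{eq:screen}, then $t_4\ge t_2^3>0.5/k^3$. So $\E\tilde f^2\le Ct_4^2$. The average over a constant number of rounds is at least $t_4/2>0.1/k^3$ with probability $0.99$.

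\emph{Random states.} Let $\rho=GG^\dagger/\Tr GG^\dagger$ and $X=GG^\dagger-k\id$. The matrix $\mc T$ is a submatrix of the coefficient matrix of $X/\Tr GG^\dagger$. Hence $t_4\le X_{\sigma,\sigma'}/(\Tr GG^\dagger)^4$, with $\sigma=(12)(34)$ and $\sigma'=(14)(23)$. Writing $\#$ for the number of cycles, Wick's formula gives
\[
\E X_{\sigma,\sigma'}=\sum_{\gamma\text{ without fixed points}}k^{\#\gamma}N^{\#(\gamma\sigma)+\#(\gamma\sigma')}\le9k^2N^6 .
\]
Indeed, for the three pairings $\gamma$ the exponent of $N$ is $6$, $6$ or $4$. For the six $4$-cycles, both $\gamma\sigma$ and $\gamma\sigma'$ are odd and so have at most three cycles.

Since $\Tr GG^\dagger\ge dk/2$ with probability $1-o(1)$, Markov's inequality gives $t_4\le C/(dk^2)\le Cc_0/k^3$ with probability $0.99$. For such states, \eqref{eq:fourcycle} gives $\E\tilde f^2\le C(\sqrt{c_0}+1/C_1)^4k^{-6}$. For small $c_0$ and large $C_1$, the average of $\tilde f$ is below the threshold with probability $0.99$. This proves $T_{\rm sep}(d,k)=O(\sqrt d\,k^{3/2})$ with the stated guarantees, and completes the proof of Theorem~\ref{thm:main}.

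\end{document}
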